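# Mean Shift Denoising Makes the Energy Test Minimax Optimal for Smooth Positive Densities on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiang and Chen proposed denoising each sample with the mean shift algorithm before running a two-sample test. We show that repeating this step can improve the test by a polynomial factor. We work on the $d$-dimensional torus, with densities that are bounded away from zero and have Sobolev smoothness $s>3(d+1)$. Without denoising, the energy test has $L^2$ separation rate $n^{-s/(2s+d+1)}$. After $(\kappa+o(1))\log^2 n$ Gaussian mean shift steps with decreasing bandwidths, the same statistic attains the minimax rate $n^{-2s/(4s+d)}$. The constant $\kappa$ is explicit, and it is the smallest possible among deterministic bandwidth schedules that obey a polynomial stability bound. Within that class we find the exact trade-off between the number of steps and the rate exponent. The test is calibrated by permuting before denoising. If the optimal schedule is calibrated by permuting afterwards, its type I error tends to one.

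## 1 Introduction

Denoising moves observations toward the places where data are dense, in the hope that a standard analysis will then work better. Xiang and Chen [20] treated one mean shift step as an operator on distributions. In simulations, they found that it raises the power of the energy test [19] and the kernel test [9], and that it also raises the type I error of the energy test. This leaves a basic question: once the level is controlled, how much can denoising gain?

An example shows why a gain is possible. Let $q$ be uniform and let $p(x)=1+\rho\cos(Kx_1)$. Their energy distance is of order $\rho^2K^{-d-1}$, so the energy test is nearly blind to a fine ripple. A mean shift step with bandwidth near $1/K$ deepens the ripple by a constant factor, and repeated steps deepen it exponentially. However, $K$ is unknown, sampling noise is amplified too, and every step depends nonlinearly on the data.

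In this paper we show that, for smooth positive densities on the torus, denoising can close the whole gap between the energy test and the minimax rate.

**Our Contributions.** Under the assumptions of Section 3, we prove that order $\log^2n$ mean shift steps with suitable bandwidths act on a sample like a linear filter that amplifies high frequencies by a power law. We use this to attain every rate between that of the raw test and the minimax rate. For stable schedules, we prove a lower bound on the number of steps that matches our construction, including the leading constant. We also treat unknown smoothness and show that the usual calibration fails.

**Related Work.** Mean shift is due to [6] and is reviewed in [4]. Related denoisers include data sharpening [5] and manifold denoising [12]. The link with reversed diffusion appears in [12, 18], and decreasing bandwidths were used for mode finding in [17]. The growth of Fourier modes around a uniform state is a known explanation of cluster formation in similar particle systems with a fixed kernel [3, 7]. It is the starting point of our analysis.

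The minimax testing rate goes back to Ingster [13]; see [1, 15] for several dimensions. Gerber, Jiang, Polyanskiy and Sun [8] showed that the energy statistic is suboptimal, with the exponent $s/(2s+d+1)$ that also appears here. Optimal tests are known that shrink the bandwidth of the test kernel [15, 16] or regularize its spectrum [11]; see [10] for a comparison. What is new here is that moving the data is enough, with the statistic left unchanged, and that the cost of doing so can be computed. Our moment bounds for permuted statistics follow the approach of [14].

**Outline.** Section 2 reviews the algorithm and defines the test. Section 3 states the main results, and Section 4 gives three applications. Section 5 discusses limitations. Proofs are in the appendices.

## 2 Review of the Mean Shift Algorithm

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Densities are taken with respect to the uniform probability measure, and we identify a density with its measure. The Fourier coefficients of a measure are $\mu_k=\int e^{-ik\cdot x}d\mu(x)$, $k\in\mathbb Z^d$. Gaussian smoothing with bandwidth $h$ is
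$$
K_h\mu(x)=\sum_k e^{-h^2|k|^2/2}\mu_ke^{ik\cdot x}.
$$
For an empirical measure, this is the Gaussian kernel density estimator of the periodically repeated data.

As in [20], write $\Phi\otimes\mu$ for the image of $\mu$ under a map $\Phi$, and put $\mathbb M_{f,h}(x)=x+h^2\nabla f(x)/f(x)$. One denoising step is
$$
\mathcal S_h\mu=\mathbb M_{K_h\mu,h}\otimes\mu .
$$
It replaces each data point by a Gaussian-weighted average of the points around it.

### 2.1 A Framework for Testing after Denoising

**Schedules.** A *schedule* is a deterministic list $h_1,\dots,h_N\in(0,1]$, which may depend on $n$. It defines the denoiser
$$
\Lambda=\mathcal S_{h_N}\circ\cdots\circ\mathcal S_{h_1}.
$$
The density estimate is recomputed at every step, as in blurring mean shift. We write $a=\min_jh_j$, with $a=1$ if $N=0$.

**Test Statistic.** Let $\hat P$ and $\hat Q$ be the empirical measures of two independent IID samples of size $n$, with densities $p$ and $q$. Given fixed weights $\lambda_k=\lambda_{-k}>0$, put $\|\eta\|_\lambda^2=\sum_{k\ne0}\lambda_k|\eta_k|^2$ and
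$$
T=\|\Lambda\hat P-\Lambda\hat Q\|_\lambda^2 .
$$
This is the usual kernel two-sample statistic, computed from the separately denoised samples.

**Calibration.** For a uniformly random permutation $\pi$, split the pooled *raw* data into two groups of size $n$, with empirical measures $\hat P^\pi,\hat Q^\pi$. Put $T^\pi=\|\Lambda\hat P^\pi-\Lambda\hat Q^\pi\|_\lambda^2$. Fix $\alpha\in(0,1)$. The *denoised test* rejects when
$$
\mathbb P(T^\pi\ge T\mid\text{data})\le\alpha .
$$
By exchangeability, its level is at most $\alpha$ for every $n$ and every schedule.

**Gain.** Near the uniform density, to first order, one step multiplies the $k$th Fourier coefficient by $m(h|k|)$, where $m(u)=1+u^2e^{-u^2/2}$. Define
$$
G(u)=\prod_{j=1}^Nm(h_ju),\qquad \Gamma=\sup_uG(u),\qquad I=\int_0^\infty\log m(u)\,\frac{du}u\approx0.82 .
$$
Every schedule satisfies
$$
\int_0^\infty\log G(u)\,\frac{du}u=NI. \tag{1}
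$$
Thus the bandwidths decide where the gain goes, while the number of steps fixes its total. The identity plays a role like that of Bode's integral in feedback design [2].

We also write $G$ for the Fourier multiplier $G(|k|)$. We set $w_k=\lambda_kG(|k|)^2$ and $\|\eta\|_w=\|G\eta\|_\lambda$.

## 3 Theoretical Results

With $\langle k\rangle=1+|k|$, define
$$
\|f\|_{H^v}^2=\sum_k\langle k\rangle^{2v}|f_k|^2,\qquad \|f\|_{A^v}=\sum_k\langle k\rangle^v|f_k| .
$$
Fix $B>1$. Let $\mathcal F_s$ be the set of densities with $\|p\|_{H^s}\le B$ and $p\ge1/B$. We use the following assumptions.

- **(A1)** $\lambda_k\asymp|k|^{-2\beta}$ for some $\beta\ge(d+1)/2$.
- **(A2)** The densities belong to $\mathcal F_s$, with $s>6\beta$.
- **(A3)** The schedules are *stable*: $\Gamma^{10}a^{-4d}\le n^{1-\theta}$ for some fixed $\theta>0$ and all large $n$.

Assumption (A1) covers the energy distance, for which $\beta=(d+1)/2$. It also covers the periodized Laplace kernel and smoother Matérn kernels. Assumption (A3) keeps the amplified sampling noise small, and is assumed only for the lower bound. Since $\Gamma\le(1+2/e)^N$, it holds whenever $N=o(\log n)$ and $a\ge n^{-1/(5d)}$.

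A test *attains exponent $\nu$* if its power tends to one along every sequence $p_n,q_n\in\mathcal F_s$ with $n^\nu\|p_n-q_n\|_{L^2}\to\infty$. Put
$$
\nu_0=\frac s{2s+2\beta},\qquad \nu_*=\frac{2s}{4s+d},\qquad \kappa(\nu)=\frac\beta{2I}\Big(\frac\nu s-\frac{1-2\nu}{2\beta}\Big)^2 .
$$
The test without denoising attains $\nu_0$ (Appendix B.2), and $\kappa(\nu_0)=0$. No level-$\alpha$ test attains an exponent above $\nu_*$ [1, 13, 15]. That classical bound uses small bump perturbations of the uniform density, which lie in $\mathcal F_s$.

### 3.1 Inference for the Denoised Distribution

Our schedules have the form
$$
h_j=h_0\exp\big(-\sqrt{2Ij/\gamma}\big),\qquad j=1,\dots,N,
$$
where $N$ is the first index with $h_N\le1/(R\sqrt{\log n})$. We use two choices of parameters.

- **(S1)** For a fixed target $\nu\in(\nu_0,\nu_*]$: $\ \gamma=\beta$, $\ h_0=n^{-(1-2\nu)/(2\beta)}$, $\ R=n^{\nu/s}$.
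- **(S2)** $\gamma=\beta-d/4$, $\ h_0=e^{-\sqrt{\log n}}$, $\ R=n^{\nu_*/s}$.

Let $\vartheta=(d+1)/(2d+4)$ and $\|\chi\|_*=\sum_k\langle k\rangle^{3\beta}e^{-a|k|}|\chi_k|$. This norm is finite for empirical measures.

**Theorem 1.** *Assume (A1–2) and use (S1) or (S2). There is a constant $C$ such that the following holds for all large $n$ and all $r\in\mathcal F_s$. There is a linear map $L$ on signed measures of mass zero with*
$$
C^{-1}\|\eta\|_w\le\|L\eta\|_\lambda\le C\|\eta\|_w . \tag{2}
$$
*If $\mu=r+g+\chi$ is a probability measure, $g$ and $\chi$ have mass zero, and $t=\|g\|_{A^{3\beta}}+\|\chi\|_*\le\log^{-8}n$, then*
$$
\|\Lambda\mu-\Lambda r-L(\mu-r)\|_\lambda\le C\log^9n\,\big(t\|\mu-r\|_w+t^\vartheta\|\chi\|_{H^{\vartheta-\beta}}\big). \tag{3}
$$

In applications, $g$ is a smooth signal and $\chi$ is sampling noise. The theorem says that the gain computed at the uniform density remains correct, up to constants, around every density in $\mathcal F_s$. This holds although the number of steps diverges and the input may be atomic.

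### 3.2 Power of the Denoised Test

**Theorem 2.** *Assume (A1–2) and let $\nu\in(\nu_0,\nu_*]$. Schedule (S1) is stable and has $N=(\kappa(\nu)+o(1))\log^2n$ steps. Its denoised test attains exponent $\nu$. In particular, the test is minimax rate optimal when $\nu=\nu_*$.*

The schedule raises the decaying weights $\lambda_k$ to a common level on the band $1/h_0\le|k|\le R$. No logarithmic factor is lost in the rate.

### 3.3 The Number of Steps

**Theorem 3.** *Assume (A1–3), let $\nu\in(\nu_0,\nu_*]$, and suppose $\limsup N/\log^2n<\kappa(\nu)$. Then there are $\nu'<\nu$ and $p_n,q_n\in\mathcal F_s$ with $\|p_n-q_n\|_{L^2}\asymp n^{-\nu'}$ such that*
$$
\limsup_{n\to\infty}\mathbb P_{p_n,q_n}(\text{the denoised test rejects})\le\alpha .
$$

Here the bandwidths may come in any order. The reason for the bound is (1): with too few steps, some frequency receives too little gain. Combining the two theorems and inverting $\kappa$ gives the whole trade-off.

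**Corollary 4.** *Assume (A1–2) and let $c>0$. Among stable schedules with $\limsup N/\log^2n\le c$, the largest attainable exponent is*
$$
\min\Big\{\nu_*,\ \nu_0+\frac s{s+\beta}\sqrt{2\beta Ic}\Big\}.
$$
*Stable schedules with $N=o(\log^2n)$ attain no exponent above $\nu_0$.*

## 4 Applications

### 4.1 The Energy Test

Embed the torus in $\mathbb R^{2d}$ by $x\mapsto(\cos x_i,\sin x_i)_{i\le d}$, and let $\mathsf d$ be the Euclidean distance there. The energy distance between $\mu$ and $\mu'$ is
$$
-\iint\mathsf d(x,y)\,d(\mu-\mu')(x)\,d(\mu-\mu')(y).
$$
It equals $\|\mu-\mu'\|_\lambda^2$ with $\lambda_k\asymp|k|^{-d-1}$ (Appendix D). So for $s>3(d+1)$, denoising improves the exponent from $s/(2s+d+1)$ to $2s/(4s+d)$. Among stable schedules, the least number of steps that does so is
$$
\Big(\frac{(d+2)^2}{4I(d+1)(4s+d)^2}+o(1)\Big)\log^2n .
$$
In contrast, a single step with the standard bandwidth $h\asymp n^{-1/5}$ in dimension one leaves the exponent unchanged.

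### 4.2 Unknown Smoothness

One schedule can serve all smoothness levels above a known lower bound.

**Theorem 5.** *Assume (A1), fix $s>6\beta$, and use (S2). For every $s'\ge s$, the denoised test attains every exponent $\nu<2s'/(4s'+d)$ on $\mathcal F_{s'}$.*

### 4.3 Calibration after Denoising

It is tempting to denoise once and then pass the two point clouds to an ordinary permutation test. With the optimal schedule, this fails completely.

**Theorem 6.** *Assume (A1–2), let $p=q$, and use (S1) with $\nu=\nu_*$. The nominal level-$\alpha$ test that permutes the already denoised points rejects with probability tending to one.*

Each sample has had its own random fluctuations amplified, so the denoised points are no longer exchangeable between the samples.

## 5 Discussion

We have shown that repeated mean shift denoising can turn a fixed, polynomially suboptimal statistic into a minimax optimal test, and we have found the cost in steps among stable schedules.

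The results have several limitations.

- The torus and the lower bound on the density exclude boundaries and sparse tails.
- The condition $s>6\beta$ and the exponents in (A3) are not optimized.
- Theorem 3 does not cover data-driven bandwidths or unstable schedules, which may break the sample into clusters.
- A fixed Gaussian test kernel does not satisfy (A1).
- The results are asymptotic. Since $\kappa(\nu_*)$ is small, the leading term is not a prescription for moderate $n$.

## Appendix A: Proof of Theorem 1

Throughout the appendices, $n$ is large. Constants $c,C>0$ do not depend on $n$, on the step index, or on the densities in $\mathcal F_s$. We use three standard facts.

- **(F1)** Multiplication by $g$ has norm at most $\|g\|_{A^{|v|}}$ on $H^v$. This is Young's inequality.
- **(F2)** Let $M\ge1$ be an integer and let $U$ be small in $C^M$. Then composition with $\mathrm{id}+U$ or its inverse is uniformly bounded on $H^v$ for $1-M\le v\le M$. This follows from the chain rule, duality and interpolation.
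- **(F3)** Let $U,V$ be small in $C^M$ and $\Phi_\tau=\mathrm{id}+U+\tau V$. For $1\le v\le M$ and $0\le u\le1$,
$$
\|f\circ\Phi_1-f\circ\Phi_0\|_{H^{v-u}}\le C\|V\|_{A^v}^u\|f\|_{H^v}.
$$
For $u=0$ this is (F2). For $u=1$, integrate $V\cdot\nabla f\circ\Phi_\tau$ over $\tau$. Hölder's inequality gives the rest.

### A.1 The Gain of the Schedules

For both schedules, $h_0\le e^{-\sqrt{\log n}}$ and $\log(h_0R)\asymp\log n$. Also
$$
R^{2s+d/2}\le n,\qquad\text{and under (S1)}\quad h_0^{2\beta}=R^{2s}/n\le R^{-d/2}. \tag{4}
$$
Let $G_j(k)=\prod_{i>j}m(h_i|k|)$ be the gain remaining after step $j$. Thus $G_0=G$ and $G_N=1$.

**Lemma 7.** *Under (S1) or (S2):*

*(a) $N=(1+o(1))\frac\gamma{2I}\log^2(h_0R)$, $\ a\asymp1/(R\sqrt{\log n})$, and $\Gamma\le C(h_0/a)^\gamma$.*

*(b) For all $j,k,k'$,*
$$
G_j(k)\le C\langle k-k'\rangle^\beta G_j(k'),\qquad |G_j(k)-G_j(k')|\le CNh_0\langle k-k'\rangle^{\beta+1}G_j(k').
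$$

*(c) $w_k\ge ch_0^{2\gamma}|k|^{2\gamma-2\beta}$ for $0<|k|\le R$. Moreover, $\sum_k w_k^2\le C$ and $\sum_k w_k\le CR^{d/2}$.*

*Proof.* Put $\psi=\log m$ and $y_j=\sqrt{2Ij/\gamma}$. The function $\psi$ is bounded, Lipschitz and unimodal. Comparing a sum with an integral gives, uniformly in $u$ and $J$,
$$
\sum_{j\le J}\psi(h_ju)=\frac\gamma I\int_0^{y_J}y\,\psi(h_0ue^{-y})\,dy+O(1)\le\gamma y_J+C. \tag{5}
$$
The increments of $y_j$ are bounded, so (a) follows.

For (b), let $k\ne k'$. Steps with $h_i\le1/(N|k-k'|)$ contribute at most $C$ to $\log G_j(k)-\log G_j(k')$, by the Lipschitz bound. By (5), the other steps contribute at most $\gamma\log_+(Nh_0|k-k'|)+C$. Since $\gamma\le\beta$ and $Nh_0\le1$, the first inequality holds. The second follows from the first and from $|\log G_j(k)-\log G_j(k')|\le CNh_0|k-k'|$.

For (c), note that
$$
\int_0^\infty y\,\psi(e^{v-y})\,dy=\int(v-x)_+\psi(e^x)\,dx=Iv_++O(1).
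$$
Hence
$$
\log G(u)=\gamma\log_+(h_0u)-\frac\gamma I\int_{y_N}^\infty y\,\psi(h_0ue^{-y})\,dy+O(1).
$$
Since $\psi(v)\le v^2$, the last integral is at most $Cy_Na^2u^2\le Cu^2/R^2$. This gives the lower bound on $w_k$. The same integral is at least
$$
y_N\int_0^{au}\psi(v)\,\frac{dv}v\ge c\min(u^2/R^2,\log n).
$$
Also $G(u)\le2$ for $u\ge a^{-1}\log n$, directly from its definition. Therefore
$$
w_k\le C|k|^{-2\beta}+Ch_0^{2\gamma}|k|^{2\gamma-2\beta}\Big(e^{-c|k|^2/R^2}+n^{-c}\mathbf 1\{|k|\le a^{-1}\log n\}\Big).
$$
Under (S1), the two sums are at most $C+Ch_0^{4\beta}R^d$ and $C+Ch_0^{2\beta}R^d$, and (4) applies. Under (S2), they are at most $C+Ch_0^{4\gamma}\log n$ and $CR^{d/2}$. ∎

### A.2 One Step

We keep the input measure $\mu$ fixed and follow the total displacement $U$ of its points. Define the nonnegative sequences
$$
[U](k)=\langle k\rangle e^{a|k|}|U_k|,\qquad \{\zeta\}(k)=e^{-a|k|}|\zeta_k| .
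$$
For a weight $W$ on $\mathbb Z^d$, let $\|x\|_{1,W}=\|Wx\|_{\ell^1}$ and $\|x\|_{2,W}=\|Wx\|_{\ell^2}$.

Let $M_hU=U-h^2\nabla K_h\operatorname{div}U$. This is a matrix Fourier multiplier of norm $m(h|k|)$ at frequency $k$. It multiplies $(\operatorname{div}U)_k$ by $m(h|k|)$.

**Lemma 8.** *Let $0<a\le h\le1$. Let $W\ge1$ and $W'>0$ satisfy*
$$
W(k+k')\le C_0W(k)W(k'),\qquad W'(k+k')\le C_0W'(k)W(k').
$$
*Let $b$ be a positive density with $\|[b]\|_{1,W}+\|[1/b]\|_{1,W}\le C_0$. There are $c,C$, depending only on $C_0$ and $d$, and a map $\mathcal Q(U,\zeta)$ that is holomorphic on the set of complex $(U,\zeta)$ with*
$$
t:=\|[U]\|_{1,W}+\|\{\zeta\}\|_{1,W}+h\|[b-1]\|_{1,W}<c,
$$
*with the following properties.*

*(i) If $U$ is real and $\mu=b+\zeta$ is a probability measure, then $\mathcal S_h((\mathrm{id}+U)\otimes\mu)=(\mathrm{id}+U^+)\otimes\mu$, where*
$$
U^+=M_hU+b^{-1}h^2\nabla K_h\mu+\mathcal Q(U,\zeta). \tag{6}
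$$

*(ii) $\|[\mathcal Q]\|_{1,W}\le Ct^2$. The derivative of $\mathcal Q$ in a direction $(\dot U,\dot\zeta)$ satisfies*
$$
\|[\dot{\mathcal Q}]\|_{2,W'}\le Ct\big(\|[\dot U]\|_{2,W'}+\|\{\dot\zeta\}\|_{2,W'}\big).
$$

*Proof.* Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$, and put $D_zU(x)=(U(x+hz)-U(x))/h$. The definition of a step gives $U^+=U+h\mathcal N/\mathcal D$, where
$$
\mathcal D=\int\varphi(z+D_zU)\,\mu(x+hz)\,dz,\qquad \mathcal N=-\int\nabla\varphi(z+D_zU)\,\mu(x+hz)\,dz .
$$
For a measure $\mu$, these are integrals against its periodic extension.

Expand $\varphi$ and $\nabla\varphi$ in Taylor series about $z$. Since $|D_zU|\le c|z|$, Cauchy's estimate dominates both series by $Ce^{-|z|^2/4}$. Then substitute
$$
\mu(x+hz)=b(x)+D_z(h(b-1))(x)+\zeta(x+hz).
$$
This produces terms of the form
$$
\mathcal B(x)=\int\partial^\iota\varphi(z)\prod_{i=1}^\ell D_zu^i(x)\ \xi(x+hz)\,dz,\qquad|\iota|\le\ell+1,
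$$
where $\xi$ is $1$ or $\zeta$, and each $u^i$ is $h(b-1)$ or a component of $U$.

Put $[f]_h(k)=(1+h|k|)e^{a|k|}|f_k|$. We claim the pointwise convolution bound
$$
[\mathcal B]_h\le C^{\ell+1}\ell!\ [u^1]*\cdots*[u^\ell]*\{\xi\}. \tag{7}
$$
By multilinearity it suffices to take $u^i=e^{ik_i\cdot x}$ and $\xi=e^{ik_0\cdot x}$. The output then has frequency $k=k_0+\dots+k_\ell$.

If $h|k_i|\le1$, write
$$
(e^{ihk_i\cdot z}-1)/h=ik_i\cdot z\int_0^1e^{i\tau_ihk_i\cdot z}\,d\tau_i .
$$
Otherwise keep it as a difference of two exponentials, with $\tau_i\in\{0,1\}$. In both cases it is a superposition of functions $e^{i\tau_ihk_i\cdot z}$ times monomials of degree at most one. The total size of the coefficients is at most $C\langle k_i\rangle/(1+h|k_i|)$.

Let $y=k_0+\sum_{i\ge1}\tau_ik_i$. Up to a factor of modulus one, the remaining $z$-integral is a derivative of order at most $\ell$ of $v^\iota e^{-|v|^2/2}$ at $v=hy$. Cauchy's estimate on a polydisc of radius $\sqrt{\ell+1}$ bounds it by
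$$
C^{\ell+1}(\ell+1)^{\ell/2}\big(h|y|+\sqrt{\ell+1}\big)^{\ell+1}e^{-h^2|y|^2/4}\le C^{\ell+1}\ell!\,e^{-3h|y|}.
$$
Finally, $k=y+\sum(1-\tau_i)k_i$ and $k_0=y-\sum\tau_ik_i$. Hence
$$
|k|+|k_0|\le2|y|+\sum_{i\ge1}|k_i|,\qquad 1+h|k|\le e^{h|y|}\prod_{i\ge1}(1+h|k_i|).
$$
Since $a\le h$, these estimates give (7).

We have $[fg]_h\le[f]_h*[g]_h$ and $[hf]\le[f]_h\le[f]$. The Taylor coefficients cancel the factorial in (7), up to a factor $C^\ell$. Thus $\mathcal D/b-1$ and $\mathcal N/b$ are power series in $(U,h(b-1),\zeta)$ with no constant term. By Young's inequality, their parts $f$ of degree $\ell$ satisfy $\|[f]_h\|_{1,W}\le(Ct)^\ell$. Placing one argument in $\ell^2(W')$ bounds the derivatives of those parts by $\ell C^\ell t^{\ell-1}$ times the norm of the direction. Expanding $(\mathcal D/b)^{-1}$ in a geometric series gives the same bounds for $\mathcal N/\mathcal D$.

Integration by parts shows that the linear part of $h\mathcal N/\mathcal D$ is $-h^2\nabla K_h\operatorname{div}U+b^{-1}h^2\nabla K_h\mu$. Let $\mathcal Q$ be the sum of its parts of degree at least two. ∎

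### A.3 Many Steps

Fix $r\in\mathcal F_s$. Set $b=K_{h_0}r$, $\varepsilon=\log^{-7}n$, and
$$
W_j=\langle k\rangle^{2\beta}G_j,\qquad W_j'=\langle k\rangle^{-\beta}G_j .
$$
Then $N^3\varepsilon\to0$ and $\|r-b\|_{A^{3\beta}}\le Ch_0$.

**The hypotheses of Lemma 8.** Lemma 7(b) gives both weight inequalities uniformly in $j$. For the first, assume by symmetry that $|k'|\le|k|$. It also gives $W_j\le C\langle k\rangle^{3\beta}$.

For $|y|_\infty\le a$, the function $b(\cdot+iy)$ is bounded in $H^s$ and is uniformly within $Ca$ of $b\ge1/B$. Its reciprocal is therefore bounded in $H^s$ as well. Now $e^{a|k|}\le\sum_{y\in\{\pm a\}^d}e^{-k\cdot y}$ and $s>3\beta+1+d/2$. So Cauchy–Schwarz gives
$$
\sum_k\langle k\rangle^{3\beta+1}e^{a|k|}\big(|b_k|+|(1/b)_k|\big)\le C .
$$

**The displacement.** Let $\mu=b+\zeta$, where $\zeta$ is complex and $\|\zeta\|_*<2\varepsilon$. Define $U^j$ by (6) with $h=h_j$, starting from $U^0=0$. Put $u_j=\|[U^j]\|_{1,W_j}$.

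The weights absorb the linear growth exactly, because $m(h_j|k|)W_j=W_{j-1}$. Also $[h^2\nabla K_h\zeta]\le C\{\zeta\}$ and $[h^2\nabla K_hb]\le h[b]$. Hence
$$
u_j\le u_{j-1}+C\varepsilon+C(u_{j-1}+\varepsilon)^2 .
$$
By induction $u_j\le CN\varepsilon$, so Lemma 8 applies at every step. The final displacement $U[\mu]=U^N$ is holomorphic in $\zeta$, and
$$
\|U[\mu]\|_{A^{2\beta+1}}\le CN\varepsilon. \tag{8}
$$

**Its derivative.** Differentiate in a direction $\eta$ of mass zero, and put $\dot u_j=\|[\dot U^j]\|_{2,W_j'}$. In the same way,
$$
\dot u_j\le(1+CN\varepsilon)\dot u_{j-1}+C\|\eta\|_w .
$$
Thus $\dot u_j\le CN\|\eta\|_w$. In particular $\dot U=\dot U^N$ satisfies
$$
\|\dot U\|_{H^{1-\beta}}\le CN\|\eta\|_w. \tag{9}
$$
Summing the recursion gives $\dot U=Y+E$, where
$$
Y=\sum_jM_{h_N}\cdots M_{h_{j+1}}\big(b^{-1}h_j^2\nabla K_{h_j}\eta\big),\qquad\|E\|_{H^{1-\beta}}\le CN^3\varepsilon\|\eta\|_w .
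$$
The multiplier $h^2\nabla K_h$ is bounded by $h$, so $\|Y\|_{H^{-\beta}}\le CNh_0\|\eta\|_w$. Writing $m_j=m(h_j|k|)$,$$
-\operatorname{div}Y=\sum_jG_j\big(b^{-1}(m_j-1)\eta\big)-\sum_jG_j\big(\nabla(b^{-1})\cdot h_j^2\nabla K_{h_j}\eta\big).
$$
The second sum is $O(Nh_0\|\eta\|_w)$ in $H^{-\beta}$. By Lemma 7(b), commuting $G_j$ with $b^{-1}$ in the first sum costs $O(N^2h_0\|\eta\|_w)$ in total. Since $\sum_jG_j(m_j-1)=G-1$, we obtain
$$
\|\dot U\|_{H^{-\beta}}+\|\operatorname{div}\dot U+b^{-1}(G-1)\eta\|_{H^{-\beta}}=o(1)\|\eta\|_w. \tag{10}
$$

**The linear map.** Now take $\dot U$ at $\mu=r$, and let $\Phi=\mathrm{id}+U[r]$. Define
$$
L\eta=\Phi\otimes\Big(\eta-\operatorname{div}\big(r(\nabla\Phi)^{-1}\dot U\big)\Big).
$$
We have $\|(\nabla\Phi)^{-1}-\mathrm{Id}\|_{A^\beta}\le CN\varepsilon$ and $\|r/b-1\|_{A^\beta}\le Ch_0$. By (F1), (9) and (10), the expression in parentheses is $G\eta+o(\|\eta\|_w)$ in $H^{-\beta}$. By (8), (F2) and duality, taking the image under $\Phi$ changes this norm by a bounded factor. This proves (2).

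### A.4 The Remainder

Let $\eta=\mu-r=g+\chi$ and $t$ be as in Theorem 1, so that $\|\eta\|_*\le t$. Put $V=U[\mu]-U[r]$. Bounds (8) and (9) hold at $r+z\eta$ for all complex $|z|<\varepsilon/t$. Integration in $z$ and the Schwarz lemma give
$$
\|V\|_{A^{2\beta+1}}\le CNt,\qquad\|V\|_{H^{1-\beta}}\le CN\|\eta\|_w,\qquad\|V-\dot U\|_{H^{1-\beta}}\le CN\varepsilon^{-1}t\|\eta\|_w .
$$

Let $\Phi_\tau=\Phi+\tau V$, and let $f$ be smooth with $\|f\|_{H^\beta}\le1$. By Taylor's formula, the pairing of $f$ with $\Lambda\mu-\Lambda r-L\eta$ equals
$$
\begin{aligned}
&\int(\nabla f\circ\Phi)\cdot(V-\dot U)\,r+\int_0^1(1-\tau)\int V^\top(\nabla^2f\circ\Phi_\tau)V\,r\;d\tau\\
&\quad+\int_0^1\!\!\int(\nabla f\circ\Phi_\tau)\cdot V\,g\;d\tau+\int(f\circ\Phi_1-f\circ\Phi_0)\,d\chi .
\end{aligned}
$$
By (F1) and (F2), the first term is $O(N\varepsilon^{-1}t\|\eta\|_w)$ and the third is $O(Nt\|\eta\|_w)$.

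For $|k|\le|k'|$ we have $\langle k+k'\rangle^{2-\beta}\le2\langle k\rangle^{1-\beta}\langle k'\rangle^\beta$, because $\beta\ge1$. So the second term is bounded by
$$
C\|VV^\top\|_{H^{2-\beta}}\le C\|V\|_{H^{1-\beta}}\|V\|_{A^\beta}\le CN^2t\|\eta\|_w .
$$
By (F3), the fourth is $O((Nt)^\vartheta\|\chi\|_{H^{\vartheta-\beta}})$. Since $N\varepsilon^{-1}=O(\log^9n)$, this proves (3). ∎

## Appendix B: Proofs of Theorems 2, 5 and 6

Let $Z_1,\dots,Z_{2n}$ be the pooled data. Let $\sigma_i=\pm1$ be the sample labels and $\sigma_i^\pi$ the permuted labels. A product of two distinct $\sigma_i^\pi$ has mean $-1/(2n-1)$, and a product of four has mean $O(n^{-2})$. By Cauchy–Schwarz, for fixed arrays,
$$
\mathbb E\Big|\sum_i\sigma_i^\pi c_i\Big|^2\le2\sum_i|c_i|^2,\qquad\mathbb E\Big|\sum_{i\ne j}\sigma_i^\pi\sigma_j^\pi c_{ij}\Big|^2\le C\sum_{i\ne j}|c_{ij}|^2. \tag{11}
$$
Probabilities below include the randomness of $\pi$.

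Call a random measure $\chi$ of mass zero a *noise term* if $\mathbb E|\chi_k|^2\le C/n$ for all $k$. Put $r=(p+q)/2$ and $\Delta=p-q$. Then $\hat P-p$ and $\hat Q-q$ are noise terms. By (11), so are $\hat P^\pi-r$ and $\hat Q^\pi-r$.

### B.1 A Criterion for Power

**Proposition 9.** *Assume (A1–2) and use (S1) or (S2). If $p,q\in\mathcal F_s$ depend on $n$ and $n\|\Delta\|_w^2\to\infty$, then the power tends to one.*

*Proof.* It suffices to show that $\mathbb P(T^\pi\ge T)\to0$, since this is the mean of the p-value.

Put $\omega=R^{d/4}n^{-1/2}$. By (4), $\omega\le R^{-s}$. By Lemma 7 and $\vartheta<1/2$, every noise term satisfies
$$
\|\chi\|_w=O_P(\omega),\qquad\|\chi\|_{H^{\vartheta-\beta}}=O_P(n^{-1/2}),\qquad\|\chi\|_*=O_P(a^{-3\beta-d}n^{-1/2})=O_P(R^{-d/2-1}).
$$
The last bound uses $3\beta+3d/4-s<-d/2-1$. Theorem 1 at $r$ now gives $\sqrt{T^\pi}=O_P(\omega)$, whatever $\Delta$ is.

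Splitting the Fourier series at $|k|=M\ge1$ gives
$$
\|\Delta\|_{A^{3\beta}}\le CM^{4\beta+d/2}\|\Delta\|_\lambda+CM^{3\beta+d/2-s}. \tag{12}
$$
By passing to subsequences, we may assume that one of three cases holds for all $n$.

**Large differences: $\|\Delta\|_{A^{3\beta}}>\log^{-30}n$.** Taking $M$ to be a power of $\log n$ in (12) gives $\|\Delta\|_\lambda\ge\log^{-C}n$.

A step of bandwidth $h$ moves a data point by at most $2h\log n$. Indeed, the point has weight one in its own average, and all periodic copies of points farther than $h\log n$ contribute $o(h)$. Thus the total displacement is at most $D=2Nh_0\log n$, and
$$
\|\Lambda\hat P-\hat P\|_\lambda^2\le\sum_k\lambda_k\min(4,|k|^2D^2)\le CD .
$$
The same holds for $\hat Q$. Both $D$ and $\omega$ are smaller than every negative power of $\log n$. So $T>T^\pi$ with probability tending to one.

**Intermediate differences: $\|\Delta\|_{A^{3\beta}}\le\log^{-30}n$ and $\|\Delta\|_w>\omega\log n$.** Apply Theorem 1 with $g=\pm\Delta/2$. Since $\vartheta\ge1/3$, the remainders are $o_P(\|\Delta\|_w)$. Hence $\sqrt T\ge(c-o_P(1))\|\Delta\|_w$, which dominates $\sqrt{T^\pi}$.

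**Small differences: $\|\Delta\|_w\le\omega\log n$.** By (12) with $M=R$ and $s>6\beta$, we have $\|\Delta\|_{A^{3\beta}}\le R^{-d/2-1}$. For all four empirical measures, the remainder in (3) is therefore $O_P(R^{-(d+1)/4}n^{-1/2}\log^{10}n)$. The linear term is $O_P(\omega\log n)$. Squaring gives
$$
T=\|L(\hat P-\hat Q)\|_\lambda^2+o_P(1/n),
$$
and likewise for $T^\pi$.

Let $F_i=L(\delta_{Z_i}-1)$, and take inner products for $\|\cdot\|_\lambda$. Then
$$
T=T_0+S+o_P(1/n),\qquad T^\pi=T_0+S^\pi+o_P(1/n), \tag{13}
$$
where
$$
T_0=n^{-2}\sum_i\|F_i\|_\lambda^2,\qquad S=n^{-2}\sum_{i\ne j}\sigma_i\sigma_j\langle F_i,F_j\rangle,
$$
and $S^\pi$ uses the permuted labels.

By (2), $\langle Le^{ik\cdot x},Le^{ik'\cdot x}\rangle=\sqrt{w_kw_{k'}}\,H_{kk'}$ for a Hermitian matrix $H$ of bounded operator norm. The densities are bounded. So Parseval's identity and Lemma 7(c) give, for $i\ne j$ and fixed $y$,
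$$
\mathbb E\langle F_i,F_j\rangle^2\le C\sum_{k,k'}w_kw_{k'}|H_{kk'}|^2\le C\sum_kw_k^2\le C,\qquad\mathbb E\langle F_i,y\rangle^2\le C\|y\|_\lambda^2 .
$$
By (11), $S^\pi=O_P(1/n)$.

For $S$, put $\bar F_i=\mathbb EF_i$, which is bounded in norm, and $F_i^\circ=F_i-\bar F_i$. Then
$$
S=\|L\Delta\|_\lambda^2+\frac2n\sum_i\sigma_i\langle F_i^\circ,L\Delta\rangle+\frac1{n^2}\sum_{i\ne j}\sigma_i\sigma_j\langle F_i^\circ,F_j^\circ\rangle-\frac1{n^2}\sum_i\langle\bar F_i+2F_i^\circ,\bar F_i\rangle .
$$
Independence and the two moment bounds yield
$$
S=\|L\Delta\|_\lambda^2+O_P\big(n^{-1/2}\|L\Delta\|_\lambda+n^{-1}\big). \tag{14}
$$
By (2), $n\|L\Delta\|_\lambda^2\to\infty$. Hence $n(T-T^\pi)\to\infty$ in probability. ∎

### B.2 Completing the Proofs

**Theorem 2.** Lemma 7(a) gives the number of steps. By Lemma 7(a) and (4),
$$
\Gamma^{10}a^{-4d}\le R^{10\beta+3d/2+o(1)} .
$$
Since $10\beta+3d/2<2s+d/2$, the schedule is stable. By Lemma 7(c),
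$$
n\|\Delta\|_w^2\ge cnh_0^{2\beta}\big(\|\Delta\|_{L^2}^2-4B^2R^{-2s}\big)=c\big(n^{2\nu}\|\Delta\|_{L^2}^2-4B^2\big).
$$
Proposition 9 finishes the proof.

Without denoising, (13) and (14) hold for every $\Delta$, with $L$ the identity. Truncating at $|k|=n^{\nu_0/s}$ then shows in the same way that the raw test attains $\nu_0$.

**Theorem 5.** We have $\mathcal F_{s'}\subset\mathcal F_s$. Put $M=n^{2/(4s'+d)}\le R$. Lemma 7(c) gives
$$
n\|\Delta\|_w^2\ge cnh_0^{2\gamma}M^{-d/2}\big(\|\Delta\|_{L^2}^2-4B^2M^{-2s'}\big)=ch_0^{2\gamma}\big(M^{2s'}\|\Delta\|_{L^2}^2-4B^2\big).
$$
Since $h_0=n^{-o(1)}$, this diverges when $\|\Delta\|_{L^2}\ge n^{-\nu}$ with $\nu<2s'/(4s'+d)$.

**Theorem 6.** Here $\Delta=0$, so (13) and (14) give $T=T_0+O_P(1/n)$. By (2) and Lemma 7(c),
$$
nT_0\ge c\sum_kw_k\ge ch_0^{2\beta}R^d=cR^{d/2}\to\infty .
$$
By (11), the statistic obtained by permuting the denoised points has conditional mean at most $4n^{-1}\sum_k\lambda_k$. Markov's inequality shows that the resulting p-value tends to zero in probability. ∎

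## Appendix C: Proof of Theorem 3

### C.1 A Frequency with Too Little Gain

Choose $\nu'\in(\nu_0,\nu)$ with $\limsup N/\log^2n<\kappa(\nu')$. In this appendix, put
$$
\rho=n^{-\nu'},\qquad R=\rho^{-1/s},\qquad R_0=(n\rho^2)^{1/(2\beta)} .
$$
Then
$$
\int_{R_0}^R\beta\log(u/R_0)\,\frac{du}u=I\kappa(\nu')\log^2n .
$$
Since $G\ge1$, comparison with (1) gives some $u\in[R_0,R]$ with $G(u)\le n^{-c}(u/R_0)^\beta$. Let $K=\lfloor u\rfloor$. The function $v\,m'(v)/m(v)$ is bounded, so rounding changes $\log G$ by at most $CN/R_0=o(1)$.

Take $q=1$ and $p=1+\Delta$, where $\Delta=c_0\rho\cos(Kx_1)$. For a small fixed $c_0$, both densities lie in $\mathcal F_s$. Since $R^\beta\le n^{\beta/(2s)}\le n^{1/12}$,
$$
n\|\Delta\|_w^2\to0,\qquad\rho\le\rho G(K)\le Cn^{-5/12}. \tag{15}
$$

### C.2 Linearization for a Stable Schedule

Each of $\hat P,\hat Q,\hat P^\pi,\hat Q^\pi$ has the form $\mu=1+\zeta$ with $\zeta=g+\chi$. Here $g\in\{0,\Delta/2,\Delta\}$ and $\chi$ is a noise term. We claim that
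$$
\|\Lambda\mu-1-G\zeta\|_\lambda=o_P(\Gamma^{-1}n^{-1/2}). \tag{16}
$$
This is trivial if $N=0$, so let $N\ge1$.

Put $z=\sum_kG(|k|)\{\zeta\}(k)$. By (15), $z=O_P(z_n)$ with $z_n=\Gamma a^{-d}n^{-1/2}+n^{-5/12}$. By (A3), both
$$
\begin{aligned}
\sqrt n\,\Gamma^2z_n^2&\le2\Gamma^4a^{-2d}n^{-1/2}+2\Gamma^2n^{-1/3},\\
\Gamma^3a^{-d/2}z_n&=\Gamma^4a^{-3d/2}n^{-1/2}+\Gamma^3a^{-d/2}n^{-5/12}
\end{aligned}\tag{17}
$$
are $O(n^{-c})$.

Apply Lemma 8 with $b=1$ and $W=W'=1$. Without $\mathcal Q$, recursion (6) has the solution
$$
\bar U^j_k=ik|k|^{-2}(G/G_j-1)\zeta_k,\qquad k\ne0 .
$$
Since $G-1\le G\log G$ and $\log G(|k|)\le CNe^{-2a|k|}$, we have $\|[\bar U^j]\|_{\ell^1}\le CNz$.

Products of the operators $M_{h_j}$ over distinct steps have norm at most $\Gamma$. So the errors $e_j=\|[U^j-\bar U^j]\|_{\ell^1}$ satisfy
$$
e_j\le C\Gamma\sum_{i<j}(Nz+e_i)^2 .
$$
By (17), $N^2\Gamma z=o_P(1)$. With probability tending to one, induction gives
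$$
e_N\le CN^3\Gamma z^2,\qquad u:=\|[U^N]\|_{\ell^1}\le CNz .
$$

Write $U=U^N$ and $\Phi=\mathrm{id}+U$. Then $\|U\|_{A^{1+d/2}}\le Ca^{-d/2}u=o_P(1)$. So (F2) and (F3) apply with $M=\lceil(d+1)/2\rceil$.

Let $\|f\|_{H^{(d+1)/2}}\le1$. Then $\|f\circ\Phi-f\|_{L^2}\le Cu$. A change of variables gives
$$
\int(f\circ\Phi-f)=\int(f\circ\Phi)(1-\det\nabla\Phi)=-\int f\operatorname{div}U+O(u^2).
$$
Moreover, uniformly in $f$,
$$
\Big|\int(f\circ\Phi-f)\,g\Big|\le Cu\rho,\qquad\Big|\int(f\circ\Phi-f)\,d\chi\Big|\le(a^{-d/2}u)^{1/3}O_P(n^{-1/2}),
$$
where the second bound is (F3) with exponent $1/3$.

Finally, $\zeta-\operatorname{div}\bar U^N=G\zeta$. Therefore the left side of (16) is
$$
O_P\Big(N^3\Gamma z_n^2+(Na^{-d/2}z_n)^{1/3}n^{-1/2}\Big),
$$
and (17) proves the claim.

Noise terms have $w$-norm $O_P(\Gamma n^{-1/2})$, because $\sum_kw_k\le C\Gamma^2$. So (15) and (16) imply
$$
T=\|\hat P-\hat Q\|_w^2+o_P(1/n),\qquad T^\pi=\|\hat P^\pi-\hat Q^\pi\|_w^2+o_P(1/n).
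$$

### C.3 Comparison with the Null

Couple each $Z_i$, independently, with a uniform point $Z_i^0$, so that $\mathbb P(Z_i\ne Z_i^0)\le\rho$. Define
$$
\eta=\frac1n\sum_i\sigma_i\delta_{Z_i^0},\qquad\eta^\pi=\frac1n\sum_i\sigma_i^\pi\delta_{Z_i^0}.
$$
The Fourier coefficients of $\hat P-\hat Q-\eta-\Delta$ have second moments at most $C\rho/n$. By (11), so do those of $\hat P^\pi-\hat Q^\pi-\eta^\pi$. These errors change the squared $w$-norms by $O_P(\Gamma^2\sqrt\rho/n)$. This is $o_P(1/n)$, since $\Gamma^4\rho\le Cn^{2/5-5/12}$.

Only two frequencies occur in $\Delta$. Hence
$$
\langle\eta,\Delta\rangle_w=O_P\big(\|\Delta\|_w^2/(\rho\sqrt n)\big)=o_P(1/n).
$$
We conclude that
$$
n(T-T^\pi)=n\big(\|\eta\|_w^2-\|\eta^\pi\|_w^2\big)+o_P(1). \tag{18}
$$

It remains to show that the main term is rarely near zero. Let $J=\{i:\sigma_i=\sigma_i^\pi\}$, so that $|J|/n\to1$ in probability. Put
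$$
\xi=\frac1n\sum_{i\notin J}\sigma_i\delta_{Z_i^0},\qquad f(x)=\sum_{k\ne0}w_k\xi_ke^{ik\cdot x}.
$$
The main term in (18) equals $4\sum_{i\in J}\sigma_if(Z_i^0)$. Given $\pi$ and the points outside $J$, this is a sum of independent centered variables, with variance $16|J|\|f\|_{L^2}^2$.

For $k=(1,0,\dots,0)$ we have $\|f\|_{L^2}\ge\lambda_k|\xi_k|$. By the central limit theorem for $\xi_k$, the conditional variance is bounded away from zero in probability. Also $\|f\|_\infty\le\sum_kw_k|\xi_k|=O_P(\Gamma^2n^{-1/2})=o_P(1)$. By the Berry–Esseen theorem, the main term lies in any shrinking neighborhood of zero with vanishing probability.

Thus the events $\{T^\pi\ge T\}$ and $\{\|\eta^\pi\|_w\ge\|\eta\|_w\}$ differ with probability tending to zero. Their conditional probabilities given the coupled data differ by $o_P(1)$. The first is the p-value of the denoised test. The second is a valid permutation p-value for IID uniform data. The power is therefore at most $\alpha+o(1)$. ∎

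## Appendix D: The Weights of the Energy Distance

Write $\mathsf d(x)=\big(\sum_i(2-2\cos x_i)\big)^{1/2}$, so that $\lambda_k=-\mathsf d_k$. We have
$$
\mathsf d=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-t\mathsf d^2})\,t^{-3/2}\,dt .
$$
Every Fourier coefficient of $e^{-t\mathsf d^2}=\prod_ie^{-2t}e^{2t\cos x_i}$ is strictly positive. Hence $\lambda_k>0$ for $k\ne0$.

Let $\phi$ be a smooth cutoff supported near the origin and equal to one around it. The function $\mathsf d-\phi|x|$ is smooth away from zero, and its derivatives of order $j$ are $O(|x|^{3-j})$. They are integrable for $j\le d+2$, so its Fourier coefficients are $O(|k|^{-d-2})$. The Fourier transform of $|x|$ is a negative multiple of $|k|^{-d-1}$ away from the origin, and the cutoff changes it by a rapidly decaying term. Therefore $\lambda_k\asymp|k|^{-d-1}$. ∎
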